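# Order Barriers for Multi-Phase-SQP Methods with Averaged KKT Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** The two-phase-SQP method of Chakraborty and Panda reaches third order by solving a second quadratic subproblem with the same KKT residual and an average of two KKT matrices. We determine how far this device can be taken. In an $N$-phase scheme, every phase uses the same residual, averages the KKT matrices evaluated so far, and steps from the current iterate along the resulting direction. With nonnegative weights and step lengths, the least $N$ giving local order $p$ in all dimensions lies between $(p-1)^2/8$ and $1+(p-1)^2/4$. With coefficients of both signs, it is $\Theta(p\log p)$. Both lower bounds hold on one strongly convex polynomial problem, whose dimension depends on $p$, even if the coefficients are chosen adaptively within a bounded set.

**Keywords** Constrained optimization · Two-phase-SQP method · Order barrier · Quadrature-based Newton method

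**Mathematics Subject Classification** 90C30 · 90C55 · 65H10

## 1 Introduction

Sequential quadratic programming (SQP) solves a constrained optimization problem through a sequence of quadratic models. With equality constraints and exact Hessians, it is Newton's method for the Karush-Kuhn-Tucker (KKT) system, and its local convergence is quadratic (see [1,2]). Chakraborty and Panda [3] added a second subproblem, which keeps the residual and averages two KKT matrices. They proved cubic convergence and suggested that schemes of higher order could be built in the same spirit.

For nonlinear equations, this averaging was studied by Weerakoon and Fernando [4] and by Frontini and Sormani [5]. Graça and Lima [6] applied it recursively with Newton–Cotes rules. They proved order $p$ for scalar equations, using $1+(p-1)(p-2)/2$ derivative values per iteration. The known upper bounds on the order concern the information used by a method. For scalar equations, one function value and $N$ derivative values allow order $2N$ and no more, by the work of Jarratt [7], Brent [8] and Meersman [9]. Exponential bounds for general evaluation budgets were recently proved in [10,11]. These results force at most linearly many derivative evaluations for order $p$. We know of no superlinear lower bound for averaging schemes, and of no such scheme with a subquadratic count.

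In this paper, we find the exact rate of growth. The schemes, defined in Sect. 3, use one residual per iteration and bounded coefficients, and each new point is a step along a single subproblem solution. Let $N_+(p)$ be the least number of KKT matrices needed for order $p$ in all dimensions when the coefficients are nonnegative, as in [3]. Let $N_\pm(p)$ be the least number when signs are unrestricted. We prove

$$\frac{(p-1)^2}{8}<N_+(p)\leqslant 1+\frac{(p-1)^2}{4}, \tag{1.1}$$

$$\Big(\frac1{48}-o(1)\Big)p\log_2p\leqslant N_\pm(p)\leqslant p\log_2(2p). \tag{1.2}$$

So the best order with $N$ phases is $\Theta(\sqrt N)$ in the first case and $\Theta(N/\log N)$ in the second. Nonnegativity matters because it keeps the subproblems of a convex problem convex.

The upper bound in (1.1) is the recursion of [6] with Radau rules. The other three bounds are the contribution of this paper, and they adapt several ideas from other areas. Triangular test systems are standard in Runge–Kutta theory [12], as is the use of positive weights to force accuracy of internal stages [13]. Our signed scheme telescopes quadrature rules in the manner of multilevel Picard iteration [14]. The summation over dyadic scales in the matching lower bound resembles the argument of Pătraşcu and Demaine [15] for data structures.

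Section 2 recalls the two-phase method, and Sect. 3 defines its multi-phase extension. The upper bounds are proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 concerns the $l_1$ merit function. Examples and conclusions follow in Sects. 7 and 8.

## 2 Background: Existing Two-Phase-SQP Method

We study the problem

$$\text{(EP):}\quad \text{Min } f(x)\quad\text{s.t. } h(x)=0,$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Let $A(x)$ be the Jacobian of $h$, let $u=(x,\lambda)$, and let $\mathscr L(u)=f(x)-\lambda^{\mathrm T}h(x)$. The KKT residual and the KKT matrix are

$$P(u)=\begin{bmatrix}\nabla f(x)-A(x)^{\mathrm T}\lambda\\ h(x)\end{bmatrix},\qquad P'(u)=\begin{bmatrix}\nabla^2_{xx}\mathscr L(u)&-A(x)^{\mathrm T}\\ A(x)&0\end{bmatrix}.$$

Let $u^*=(x^*,\lambda^*)$ satisfy $P(u^*)=0$.

**Assumptions**

(A-1) $A(x^*)$ has full row rank.

(A-2) $\nabla^2_{xx}\mathscr L(u^*)$ is positive definite on the null space of $A(x^*)$.

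Under these assumptions $P'(u^*)$ is nonsingular (see [2]). The two-phase-SQP (TP-SQP) method maps $u$ to $u^+=u+d^2$, where

$$P'(u)d^1=-P(u),\qquad \tfrac12\big(P'(u)+P'(u+d^1)\big)d^2=-P(u). \tag{2.1}$$

## 3 Multi-Phase-SQP Technique

We extend (2.1) by allowing any number of phases, any weights and any step lengths.

**Algorithm 1: One iteration of an $N$-phase scheme**

1. Set $u^0=u$ and evaluate $P(u)$.
2. For $j=1,\dots,N$, evaluate $P'(u^{j-1})$. Choose real weights $w_{j0},\dots,w_{j,j-1}$ with sum $1$ and a real step length $c_j$, and compute
$$\Big(\sum_{i=0}^{j-1}w_{ji}P'(u^i)\Big)d^j=-P(u),\qquad u^j=u+c_jd^j. \tag{3.1}$$
3. Return $u^+=u^N$.

Write $u^i=(x^i,\lambda^i)$, $\bar H_j=\sum_iw_{ji}\nabla^2_{xx}\mathscr L(u^i)$ and $\bar A_j=\sum_iw_{ji}A(x^i)$. The linear system in (3.1) is the KKT system of

$$(\mathrm{QP}_j):\quad \text{Min}_s\ \big(\nabla f(x)+(\bar A_j-A(x))^{\mathrm T}\lambda\big)^{\mathrm T}s+\tfrac12s^{\mathrm T}\bar H_js\quad\text{s.t. }\bar A_js+h(x)=0.$$

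If $(s,\hat\lambda)$ is its KKT pair, then $d^j=(s,\hat\lambda-\lambda)$.

The number $N$ counts evaluations of the KKT matrix. Repeating a row of weights gives several points along one direction, so there may be fewer than $N$ distinct subproblems.

The coefficients $w_{ji}$ and $c_j$ may depend in any way on $u$ and on the problem. We require only that, for each problem, they stay bounded as $u\to u^*$. Line searches over $(0,1]$ are therefore included. A scheme is *nonnegative* if all its coefficients are nonnegative.

A scheme has *order $p$* if, for every smooth problem satisfying (A-1) and (A-2), there is a constant $K$ such that the systems (3.1) are nonsingular and

$$\|u^+-u^*\|\leqslant K\|u-u^*\|^p \tag{3.2}$$

for all $u$ near $u^*$. For an integer $p\geqslant3$, $N_\pm(p)$ is the least $N$ for which a scheme of order $p$ exists, and $N_+(p)$ is the least such $N$ for nonnegative schemes.

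We now describe two schemes. Let $Q_k$ be the Gauss–Radau rule on $[0,1]$ with the node $0$ and $\lfloor k/2\rfloor$ further nodes in $(0,1)$. Its weights are positive, and it is exact up to degree $2\lfloor k/2\rfloor\geqslant k-1$ (see [16]). Denote by $Q_k(d)$ the result of applying this rule to $t\mapsto P'(u+td)$. In particular, $Q_1(d)=P'(u)$.

Both schemes start from $M_1=P'(u)$, compute

$$\delta_k=-M_k^{-1}P(u),\qquad k=1,\dots,p-1,$$

and return $u^+=u+\delta_{p-1}$. For $k\geqslant2$, the *Radau scheme* takes

$$M_k=Q_k(\delta_{k-1}). \tag{3.3}$$

The *dyadic scheme* takes

$$M_k=P'(u)+\sum_{\substack{s=1,2,4,\dots\\ s<k}}(Q_{2s}-Q_s)(\delta_{k(s)}),\qquad k(s)=s\Big\lfloor\frac{k-1}{s}\Big\rfloor. \tag{3.4}$$

Thus the correction $Q_{2s}-Q_s$ is refreshed only once in every $s$ subproblems.

Both schemes are instances of Algorithm 1. An evaluation point $u+c\delta_k$ is produced by a phase with the weights of $M_k$ and step length $c$. These weights sum to $1$.

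## 4 Convergence Analysis

**Theorem 4.1** *Let $p\geqslant3$. Suppose that (A-1) and (A-2) hold and that $P$ is $p$ times continuously differentiable near $u^*$. Then both schemes satisfy (3.2). The Radau scheme is nonnegative and has $N=1+\lfloor(p-1)^2/4\rfloor$. The dyadic scheme has*

$$N=1+\sum_{s=1,2,4,\dots}s\Big\lfloor\frac{p-2}{s}\Big\rfloor\leqslant p\log_2(2p). \tag{4.1}$$

*Proof* Put $d^*=u^*-u$, $e=\|d^*\|$ and $M^*=\int_0^1P'(u+td^*)\,\mathrm dt$. Then $M^*d^*=-P(u)$. We show by induction on $k\leqslant p-1$ that

$$M_k=M^*+O(e^k),\qquad \delta_k=d^*+O(e^{k+1}). \tag{4.2}$$

The first estimate makes $M_k^{-1}$ exist and stay bounded for small $e$. It then gives the second, because $\delta_k-d^*=M_k^{-1}(M^*-M_k)d^*$. The case $k=1$ is immediate.

We use the following consequence of Taylor's theorem. If a bounded linear functional on $C[0,1]$ annihilates the polynomials of degree less than $s$, then its value on a function $G$ is $O(\max\|G^{(s)}\|)$. Taking $G(t)=P'(u+td^*)$ gives

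$$Q_{k'}(d^*)=M^*+O(e^k)\qquad(k'\geqslant k). \tag{4.3}$$

For the Radau scheme, $Q_k(\delta_{k-1})-Q_k(d^*)=O(\|\delta_{k-1}-d^*\|)=O(e^k)$. Together with (4.3), this proves (4.2).

For the dyadic scheme, let $1\leqslant s\leqslant p-2$ and $d=O(e)$. The $s$th derivative of $G(t)=P'(u+td)-P'(u+td^*)$ is

$$P^{(s+1)}(u+td)[d,\dots,d]-P^{(s+1)}(u+td^*)[d^*,\dots,d^*]=O(e^{s-1}\|d-d^*\|).$$

The functional $Q_{2s}-Q_s$ annihilates the polynomials of degree less than $s$. For $s<k$ we have $1\leqslant k(s)<k$ and $k(s)\geqslant k-s$. The induction hypothesis therefore gives

$$(Q_{2s}-Q_s)(\delta_{k(s)})-(Q_{2s}-Q_s)(d^*)=O(e^{s+k(s)})=O(e^k).$$

When every direction in (3.4) is replaced by $d^*$, the right-hand side telescopes to $Q_{k'}(d^*)$, where $k'$ is the least power of two with $k'\geqslant k$. Now (4.3) proves (4.2). Taking $k=p-1$ gives (3.2) for both schemes.

The Radau scheme evaluates $1+\sum_{k=2}^{p-1}\lfloor k/2\rfloor=1+\lfloor(p-1)^2/4\rfloor$ matrices. Besides $P'(u)$, the dyadic scheme needs the $s$ nonzero nodes of $Q_{2s}$ along $\delta_i$ for each positive multiple $i\leqslant p-2$ of $s$. For $s\geqslant2$, the nodes of $Q_s$ along $\delta_i$ have already been counted at level $s/2$. This gives the sum in (4.1), which has at most $1+\log_2(p-2)$ nonzero terms, each at most $p-2$. ∎

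## 5 Lower Bounds on the Number of Phases

### 5.1 A Hard Problem

We introduce variables with positive integer *grades*. The grade of a monomial is the sum of the grades of its factors, counted with multiplicity. There is one variable $\xi$ of grade $1$. For $k=2,3,\dots$, we add one variable $x_g$ of grade $k$ for every monomial $g$ of grade $k$ in the variables of smaller grade. Such a monomial has degree at least two.

Fix $\nu\geqslant2$, and let $x=(\xi,(x_g))$ consist of the finitely many variables of grade at most $\nu$. With the Euclidean norm, define

$$f_\nu(x)=\tfrac12\|x\|^2-\sum_gx_g\,g(x)+\gamma\|x\|^{2\nu}.$$

The Hessian of the sum has norm $O(\|x\|+\|x\|^{\nu-1})$. The Hessian of $\|x\|^{2\nu}$ is at least $2\nu\|x\|^{2\nu-2}I$. Hence we can fix $\gamma$ so large that $\nabla^2f_\nu\succeq\frac12I$ everywhere. Consider

$$(\mathrm{HP}_\nu):\quad\text{Min}_{x,\theta}\ f_\nu(x)+\tfrac12\theta^2\quad\text{s.t. }\theta=0.$$

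This problem is strongly convex, has the KKT point $u^*=0$, and satisfies (A-1) and (A-2). Let $u_\tau$ be the point with $\xi=\tau$ and all other primal and dual coordinates zero.

**Theorem 5.1** *Suppose that an $N$-phase scheme with bounded coefficients, applied to $(\mathrm{HP}_\nu)$ at $u_\tau$, gives $\|u^+\|=o(\tau^\nu)$ along some sequence $\tau\downarrow0$.*

(i) *If the scheme is nonnegative, then $N>\nu^2/8$.*

(ii) *For any signs, $N\geqslant\frac{L^2}{12}\log_2\frac L{12}$, where $L=\lfloor\sqrt{\nu/2}\rfloor$.*

(iii) *For any signs, $\nu\geqslant3$ implies $N\geqslant3$.*

A scheme of order $p$ satisfies the hypothesis with $\nu=p-1$. Theorems 4.1 and 5.1 therefore give (1.1) and (1.2). Part (iii) shows that TP-SQP has the best order among the two-phase instances of Algorithm 1.

The rest of this section proves Theorem 5.1, and its hypothesis is assumed throughout.

### 5.2 Order Conditions

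Define the triangular system $F$ by $F_\xi(x)=\xi$ and $F_g(x)=x_g-g(x)$. Let $z^0=(1,0,\dots,0)$.

**Lemma 5.2** *There are constant coefficients with which Algorithm 1, applied to $F$ in place of $P$ and started at $z^0$, returns $0$. They are nonnegative if the given scheme is nonnegative.*

*Proof* Pass to a subsequence along which all coefficients converge. The $(\theta,\lambda)$ block of (3.1) decouples and has zero residual, so only $\nabla f_\nu$ matters.

Let $D_\tau$ multiply each variable of grade $k$ by $\tau^k$, and put $F^\tau(x)=D_\tau^{-1}\nabla f_\nu(D_\tau x)$. After scaling by $D_\tau^{-1}$, the iteration is Algorithm 1 for $F^\tau$, started at $z^0$.

We claim that $F^\tau\to F$ coefficientwise. The terms of $\nabla f_\nu$ that form $F$ are unchanged by the scaling. Suppose that $y$ has grade $k$ and occurs in a monomial $g$ of grade $k'$. Then $k'>k$, and the term $x_g\,\partial g/\partial y$ acquires the factor $\tau^{2(k'-k)}$. The remaining term becomes $2\nu\gamma\|D_\tau x\|^{2\nu-2}x$. This proves the claim.

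When the variables are ordered by grade, every average of Jacobians of $F$ is unit lower triangular. By induction on $j$, the scaled directions converge to those for $F$ with the limiting coefficients. Finally, $\|u^+\|=o(\tau^\nu)$ implies $D_\tau^{-1}x^+\to0$. ∎

Fix these limiting coefficients. From now on, $d^j$ and $z^j=z^0+c_jd^j$ denote the directions and points for $F$. We have $d^j_\xi=-1$ for every $j$. So $z^N=0$ gives $c_N=1$ and $d^N_g=0$ for every $g$.

Call $y=(d^1_g,\dots,d^N_g)^{\mathrm T}$ the *error vector* of $x_g$, and give it the grade of $x_g$. For $k\leqslant\nu$, let $E_k\subseteq\mathbb R^N$ be the span of the error vectors of grade at most $k$. Then

$$y_N=0\qquad\text{for all }y\in E_\nu. \tag{5.1}$$

For any polynomial $g$, define $Tg\in\mathbb R^N$ by

$$(Tg)_j=g(z^0)-g(0)+\sum_{i=0}^{j-1}w_{ji}\nabla g(z^i)^{\mathrm T}d^j.$$

The map $T$ is linear, $T1=T\xi=0$, and $Tx_g$ is the error vector of $x_g$. If $g$ is a monomial of degree at least two and grade at most $\nu$, the $x_g$ row of (3.1) says that $Tg$ is also this error vector. Consequently,

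$$Tg\in E_k\quad\text{whenever all monomials of }g\text{ have grade at most }k\leqslant\nu. \tag{5.2}$$

Let $W=(w_{ji})_{1\leqslant i,j\leqslant N}$, with $w_{ji}=0$ for $i\geqslant j$, and let $C=\operatorname{diag}(c_1,\dots,c_N)$. Write $\mathbf 1$ for the vector of ones. Products of column vectors are taken entrywise and are written with $\circ$ or $\prod$. The empty product is $\mathbf 1$.

At $z^i$ with $i\geqslant1$, we have $1-\xi=c_i$ and $x_g=c_iy_i$. The product rule gives, for $r\geqslant1$,

$$T(1-\xi)^{r+1}=(r+1)WC^r\mathbf 1-\mathbf 1. \tag{5.3}$$

Similarly, let $x_{g_1},\dots,x_{g_t}$ have error vectors $y^1,\dots,y^t$, with repetitions allowed. For $r\geqslant t\geqslant1$,

$$T\Big((1-\xi)^{r-t+1}\prod_{a=1}^tx_{g_a}\Big)=(r-t+1)WC^r\prod_{a=1}^ty^a+\sum_{a=1}^ty^a\circ\Big(WC^r\prod_{b\ne a}y^b\Big). \tag{5.4}$$

The weights $w_{j0}$ do not appear, since the gradients of these polynomials vanish at $z^0$.

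Put $S=WC+\operatorname{diag}(WC\mathbf 1)$. By (5.2) and the case $r=t=1$ of (5.4),

$$SE_k\subseteq E_{k+1}\qquad(k<\nu). \tag{5.5}$$

*Proof of Theorem 5.1(iii)* By (5.3), $y=2WC\mathbf 1-\mathbf 1$ belongs to $E_2$. Since $y_1=-1$, (5.1) excludes $N=1$. If $N=2$, then $y_2=0$ gives $w_{21}c_1=\frac12$. Hence $(Sy)_2=-\frac12$, which contradicts (5.1) and (5.5). ∎

### 5.3 Nonnegative Coefficients

*Proof of Theorem 5.1(i)* For $1\leqslant i<j\leqslant N$, draw an arc $j\to i$ if $w_{ji}c_i\ne0$. Let $V_t$ be the set of phases reachable from $N$ by at most $t$ arcs. We first prove that

$$\text{an error vector }y\text{ of grade }k\text{ vanishes on }V_t\text{ whenever }2k+t\leqslant\nu. \tag{5.6}$$

For $t=0$ this follows from (5.1). Suppose that $2k+t+1\leqslant\nu$ and that $y$ vanishes on $V_t$. Formula (5.4), with two equal factors and $r=2$, shows that

$$\omega=WC^2(y\circ y)+2y\circ(WC^2y)\in E_{2k+1}.$$

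For $j\in V_t$, we have $\omega_j=\sum_{i\geqslant1}w_{ji}c_i^2y_i^2\geqslant0$. By (5.1) and (5.5),

$$\sum_j(S^t)_{Nj}\,\omega_j=0.$$

The entries $(S^t)_{Nj}$ are nonnegative and vanish outside $V_t$. They are positive when a path of exactly $t$ arcs leads from $N$ to $j$. For every such $j$ we get $\omega_j=0$, and hence $y_i=0$ whenever $j\to i$. This covers $V_{t+1}\setminus V_t$ and proves (5.6).

Next, suppose that all vectors of $E_k$ vanish at a phase $j$. By (5.3),

$$\sum_{i\geqslant1}w_{ji}\pi(c_i)=\int_0^1\pi(c)\,\mathrm dc$$

for every polynomial $\pi$ of degree less than $k$ with $\pi(0)=0$. For $\pi(c)=c\prod_{i:\,j\to i}(c-c_i)^2$, the sum is zero and the integral is positive. So this polynomial has degree at least $k$, and at least $\lfloor k/2\rfloor$ arcs leave $j$.

It follows that at least $\lfloor\nu/2\rfloor$ arcs leave $N$. By (5.6), at least $\lfloor(\nu-t)/4\rfloor$ arcs leave each phase of $V_t$, for $1\leqslant t\leqslant\nu-4$.

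Start at $N$ and repeatedly follow the arc whose endpoint is smallest. Each move lowers the index by at least the number of available arcs, and the index stays at least $1$. Hence

$$N\geqslant1+\Big\lfloor\frac\nu2\Big\rfloor+\sum_{s=0}^{\nu-1}\Big\lfloor\frac s4\Big\rfloor\geqslant1+\frac{\nu-1}2+\frac{\nu(\nu-1)}8-\frac{3\nu}8=\frac{\nu^2}8+\frac12.$$

Here we used that the fractional parts of $s/4$, for $0\leqslant s<\nu$, have mean at most $3/8$. ∎

### 5.4 Coefficients of Both Signs

With signed weights, the errors of different phases can cancel, so the preceding argument fails. We use a dimension count instead.

**Lemma 5.3** *Let $L=\lfloor\sqrt{\nu/2}\rfloor$. There are row vectors $b_0=0,b_1,\dots,b_L$ and column vectors $v_0,\dots,v_L$ in $\mathbb R^N$ such that, for every polynomial $\varphi$,*

$$b_k\varphi(C)v_l=\begin{cases}0,&k\leqslant l,\\[2pt] \int_0^1\varphi(c)c^L\,\mathrm dc,&k>l\text{ and }\deg\varphi<L(k-l).\end{cases} \tag{5.7}$$

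*Proof* Let $Z(t,k)$ be the span of the products of between $1$ and $t$ error vectors whose grades sum to at most $k$. Put $Z(0,k)=\{0\}$. All these vectors have last entry zero. For $r\geqslant\max(t,1)$ and $k+r+1\leqslant\nu$, we have

$$WC^r\mathbf 1-\frac{\mathbf 1}{r+1}\in Z(1,r+1),\qquad WC^rZ(t,k)\subseteq Z(t+1,k+r+1). \tag{5.8}$$

The first relation follows from (5.2) and (5.3). For the second, solve (5.4) for $WC^r\prod_ay^a$ and use induction on $t$. The left-hand side of (5.4) lies in $E_{k+r+1}$. If $y^a$ has grade $k_a$, then

$$WC^r\prod_{b\ne a}y^b\in\mathbb R\mathbf 1+Z(t,k-k_a+r+1),$$

by the first relation when $t=1$ and by induction when $t>1$. Multiplication by $y^a$ gives an element of $Z(t+1,k+r+1)$, which proves (5.8).

For $0\leqslant k\leqslant L$, put $Z_k=Z(k,2kL)$. These spaces increase with $k$, and $2kL\leqslant\nu$. Every vector of $\mathbf 1+Z_k$ has last entry $1$. Choose $v_k\in\mathbf 1+Z_k$ so that the index $j_k$ of its first nonzero entry is as large as possible. Then $1=j_0\leqslant j_1\leqslant\dots\leqslant j_L$.

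By maximality, the restriction of $\mathbf 1$ to the first $j_k$ coordinates is not the restriction of a vector in $Z_k$. So there is a row $\beta_k$, supported on those coordinates, with $\beta_k\mathbf 1=1$ and $\beta_kZ_k=\{0\}$. Put $b_k=\beta_kWC^L$.

Since $W$ is strictly lower triangular and $C$ is diagonal, $b_k\varphi(C)$ is supported on the indices below $j_k$. This gives $b_0=0$ and the first case of (5.7).

If $k>l$ and $0\leqslant r<L(k-l)$, then $2lL+L+r+1\leqslant2kL$. By (5.8),

$$WC^{L+r}v_l\in\frac{\mathbf 1}{L+r+1}+Z_k.$$

Applying $\beta_k$ gives the second case. ∎

**Lemma 5.4** *If a real $N\times N$ matrix $C$ and vectors $b_0=0,b_1,\dots,b_L,v_0,\dots,v_L$ satisfy (5.7), then $N\geqslant\frac{L^2}{12}\log_2\frac L{12}$.*

*Proof* We may assume $L>12$. For $1\leqslant k,l\leqslant L$, put $a_k=b_k-b_{k-1}$ and $\eta_l=v_{l-1}-v_l$. By (5.7), for $r\geqslant0$,

$$b_kC^r\eta_l=0\quad\text{if }k<l\text{ or }r<L(k-l), \tag{5.9}$$

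$$a_kC^r\eta_l=0\quad\text{if }k<l\text{ or }r<L(k-1-l). \tag{5.10}$$

*First step: two bases.* Define

$$Y_l=\operatorname{span}\{C^s\eta_i:\ i\geqslant l,\ s\geqslant0\},\qquad R_k=\operatorname{span}\{a_iC^r:\ i\leqslant k,\ r\geqslant0\},$$

with $Y_{L+1}=\{0\}$ and $R_0=\{0\}$. Put $n_l=\dim(Y_l/Y_{l+1})$ and $m_k=\dim(R_k/R_{k-1})$. Each quotient is generated under $C$ by a single vector. Hence $Y_l$ has the basis $\{C^s\eta_i:\ i\geqslant l,\ s<n_i\}$, and $R_k$ has the basis $\{a_iC^r:\ i\leqslant k,\ r<m_i\}$. In particular,

$$\sum_ln_l+\sum_km_k\leqslant2N. \tag{5.11}$$

*Second step: an inequality at each position and scale.* Fix integers $q\geqslant1$ and $t$ with $2q\leqslant t\leqslant L-q$. Let

$$I=\{l:\ 0\leqslant t-l<\min(2q,n_l/L)\},\qquad J=\{k:\ 0\leqslant k-1-t<\min(q,m_k/L)\}.$$

We claim that

$$\sum_{l\in I}\min(n_l,qL)+\sum_{k\in J}\min(m_k,qL)\geqslant qL. \tag{5.12}$$

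Suppose not. Then $\sum_In_l+\sum_Jm_k<qL$. If $t<k\leqslant t+q$ and $k\notin J$, then $m_k\leqslant L(k-1-t)$. Thus $m_k<qL$ for all $t<k\leqslant t+q$.

For a polynomial $\varphi$ of degree less than $qL$, put

$$z=\varphi(C)(v_{t-2q}-v_L)\in Y_{t-2q+1}.$$

Write $z=z'+z''$, where $z''\in Y_{t+1}$ and $z'$ is a combination of the basis vectors $C^s\eta_l$ with $t-2q<l\leqslant t$. Impose the following linear conditions on $\varphi$:

- the coefficient of $C^s\eta_l$ in $z'$ is zero for $l\in I$ and $s<n_l$;
- $a_kC^rz'=0$ for $k\in J$ and $r<m_k$.

There are fewer than $qL$ conditions, so some $\varphi\ne0$ satisfies them. For this $\varphi$, the definition of $I$ gives

$$z'\in\operatorname{span}\{C^s\eta_l:\ l\leqslant t,\ s<L(t-l)\}. \tag{5.13}$$

Let $t<k\leqslant t+q$ and $r<m_k$. Then $a_kC^rz'=0$. This was imposed for $k\in J$. For $k\notin J$ it follows from (5.10) and (5.13), since $r+s<L(k-1-t)+L(t-l)$.

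We also have $a_kC^rz=0$. Indeed, $c^r\varphi(c)$ has degree less than $2qL$, so (5.7) gives the same value for $b_kC^rz$ and $b_{k-1}C^rz$. Therefore $a_kC^rz''=0$.

For $k\leqslant t$, the equality $a_kC^rz''=0$ holds by (5.10). Thus the whole basis of $R_{t+q}$ annihilates $z''$. Since $b_{t+q}=a_1+\dots+a_{t+q}$, we get $b_{t+q}\varphi(C)z''=0$.

By (5.9) and (5.13), $b_{t+q}\varphi(C)z'=0$ as well, because $\deg\varphi+s<L(t+q-l)$. Hence, by (5.7),

$$0=b_{t+q}\varphi(C)z=\int_0^1\varphi(c)^2c^L\,\mathrm dc>0.$$

This contradiction proves (5.12).

*Third step: summation.* Fix $q\leqslant L/3$. An index $l$ belongs to $I$ for at most $\min(2q,\lceil n_l/L\rceil)$ values of $t$. The same bound, with $m_k$, holds for membership of $k$ in $J$. Sum (5.12) over $t$ and divide by $q$. This gives

$$L(L-3q)\leqslant\sum_\rho\min(\rho/q,L)\,\min(2q,\lceil\rho/L\rceil), \tag{5.14}$$

where $\rho$ runs through $n_1,\dots,n_L,m_1,\dots,m_L$.

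Now sum (5.14) over the powers of two $q\leqslant L/3$. Fix $\rho>0$. Each term with $q<\rho/L$ is at most $2qL$, so these terms total at most $4\rho$. Each remaining term has $q\geqslant\lceil\rho/L\rceil$ and is at most $\rho\lceil\rho/L\rceil/q$, so these terms total at most $2\rho$. By (5.11), the right-hand sides add up to at most $12N$.

There are more than $\log_2(L/3)$ values of $q$, and $\sum_q3q<2L$. Therefore

$$12N\geqslant L^2\big(\log_2(L/3)-2\big)=L^2\log_2(L/12).\qquad∎$$

Lemmas 5.3 and 5.4 prove Theorem 5.1(ii).

## 6 A Note on the $l_1$-Merit Function

Let $\phi_1(x;\mu)=f(x)+\mu\|h(x)\|_1$, and let $\mathscr D$ denote the directional derivative. The standard descent argument for SQP (see [2]) shows what nonnegative weights provide on convex problems.

**Theorem 6.1** *Let $h$ be affine with a Jacobian of full row rank, and let $\nabla^2f$ be positive definite everywhere. If the weights are nonnegative, then from every starting point each $(\mathrm{QP}_j)$ is strictly convex and has a unique KKT pair $(s,\hat\lambda)$. If $s\ne0$ and $\mu\geqslant\|\hat\lambda\|_\infty$, then $\mathscr D(\phi_1(x;\mu);s)<0$.*

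*Proof* Here $\bar A_j=A$, and $\bar H_j$ is a convex combination of positive definite matrices. This gives the first assertion. From $As=-h(x)$ and $\bar H_js+\nabla f(x)=A^{\mathrm T}\hat\lambda$, we obtain

$$\mathscr D(\phi_1(x;\mu);s)=\nabla f(x)^{\mathrm T}s-\mu\|h(x)\|_1\leqslant-s^{\mathrm T}\bar H_js-(\mu-\|\hat\lambda\|_\infty)\|h(x)\|_1<0.\qquad∎$$

Problem $(\mathrm{HP}_\nu)$ satisfies these hypotheses, so the quadratic lower bound already holds within this class. The dyadic scheme avoids that bound but loses the descent guarantee, as Example 7.2 shows.

## 7 Numerical Examples

**Example 7.1** For $p=4$, the Radau scheme starts from the Newton step $\delta_1$ and computes

$$\Big(\tfrac14P'(u)+\tfrac34P'\big(u+\tfrac23\delta_{k-1}\big)\Big)\delta_k=-P(u),\qquad k=2,3.$$

It has order four and uses three KKT matrices. By Theorem 5.1(iii), $N_+(4)=N_\pm(4)=3$.

**Example 7.2** Let $f$ be a smooth function of one variable with $f''\geqslant1$, $f'(0)=-1$ and

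$$f''(0)=f''\big((6\pm\sqrt6)/20\big)=1,\qquad f''(2/3)=7/3,\qquad f''(1/3)=5.$$

Minimize $f(x)+\theta^2/2$ subject to $\theta=0$, starting from the origin with multiplier zero. The nonzero nodes of $Q_4$ are $(6\pm\sqrt6)/10$. In the $x$ block, the dyadic scheme gives $M_1=1$, $M_2=2$ and $M_3=Q_4(\delta_2)=1$. Then

$$M_4=Q_2(\delta_3)+Q_4(\delta_2)-Q_2(\delta_2)=2+1-4=-1.$$

The fourth subproblem is nonconvex, and its stationary point $\delta_4=-1$ is an ascent direction.

Table 1 lists values computed from the formulas above. At $p=64$, the dyadic scheme uses fewer matrices than any nonnegative scheme can.

**Table 1** Number of KKT matrices (derivative values for [6]) per iteration for order $p$

| $p$ | Newton–Cotes recursion [6] | Radau scheme | Lower bound for nonnegative schemes | Dyadic scheme |
|---|---|---|---|---|
| 8 | 22 | 13 | 7 | 17 |
| 16 | 106 | 57 | 29 | 49 |
| 32 | 466 | 241 | 121 | 129 |
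| 64 | 1954 | 993 | 497 | 321 |

## 8 Conclusion

The averaging used in TP-SQP extends to every order $p$. Within Algorithm 1, the optimal number of KKT matrices per iteration is $\Theta(p^2)$ for nonnegative coefficients and $\Theta(p\log p)$ for signed ones. No bounded adaptive choice of weights or step lengths changes these rates.

The lower bounds concern the one-step estimate (3.2), and they use problems whose dimension grows with $p$. They do not cover methods that evaluate the residual again, change the right-hand side, or combine several directions as Jarratt's method does. The leading constants in (1.1) and (1.2) remain undetermined.
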